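# Minimax adaptive tests for the functional linear model in a prescribed basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of a zero slope in the Gaussian functional linear model when regularity is measured in a prescribed basis, unrelated to the covariance of the input process. In the Karhunen–Loève basis, adaptation to all ellipsoids is known to cost a factor $\sqrt{\log\log n}$. We prove that for an arbitrary basis the cost has exact order $\sqrt{\log n}$. The upper bound is attained by polynomially many Fisher tests, which use no knowledge of the covariance, the regularity or the noise variance. The lower bound already holds for Brownian motion. When the basis diagonalizes the covariance, in any order, the cost is $(\log n\log\log n)^{1/4}$. The main tool is a dimension-free covering theorem for sums of non-commuting monotone families of matrices.

*AMS classification:* Primary 62J05; secondary 62G10.

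*Keywords:* functional linear regression, adaptive testing, minimax separation rate, ellipsoid, misaligned covariance, multiple testing.

## 1. Introduction

Let $X$ be a centered random element of a separable Hilbert space $\mathcal H$, with covariance operator $\Gamma$, and let the real response $Y$ satisfy
$$Y=\langle X,\theta\rangle+\epsilon .$$
The noise $\epsilon$ is independent of $X$ and has unknown variance $\sigma^2$. From an i.i.d. sample of size $n$, we wish to test
$$H_0:\ \theta=0\qquad\text{against}\qquad H_1:\ \theta\ne0 .$$
The distance to the null is measured by $\rho^2=\|\Gamma^{1/2}\theta\|^2/\sigma^2$, and the regularity of $\theta$ by an ellipsoid. Two choices have been made for the axes of this ellipsoid.

A first line of work uses the eigenfunctions of $\Gamma$, that is, the Karhunen–Loève (KL) basis. Hilgert, Mas and Verzelen [11] combine Fisher tests on the leading empirical principal components. Their procedure is minimax, up to an unavoidable $\sqrt{\log\log n}$, over all ellipsoids with non-increasing semi-axes whose critical dimension lies in a wide range. Lei [16] also obtains adaptive tests from principal components. Iterated logarithms are likewise the price of adaptation in nonparametric regression [2, 22], and in inverse problems where regularity is expressed through the operator [13, 17].

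A second line of work fixes the regularity class independently of $\Gamma$. Cai and Yuan [4] showed that prediction rates then depend on the alignment of the class with $\Gamma$. Shang and Cheng [21] and Qu and Wang [20] studied the corresponding tests. Their results concern one given class, or a one-parameter scale of classes.

In [11, Section 8], the authors note that a Fourier, spline or wavelet basis may represent the slope better than the KL basis, and they suggest combining tests built on several bases. This leads to our question: *does their adaptation theorem survive when the ellipsoids are written in a prescribed basis?* The difficulty is that the best subspace on which to project the data now depends on the whole sequence of semi-axes. These subspaces are no longer nested, and their projectors need not commute.

We show that adaptation remains possible, at a higher price. Each entry below is the exact order of the worst case over bases of the given type.

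| Prescribed basis | Price of adaptation |
|---|---|
| KL basis, in its own order [11] | $(\log\log n)^{1/2}$ |
| KL basis, in any order | $(\log n\,\log\log n)^{1/4}$ |
| Any orthonormal basis | $(\log n)^{1/2}$ |

To our knowledge the last two lines are new. The last one is the main result.

Section 2 defines the price and shows that combining a KL test with a prescribed-basis test may lose a power of $n$. As a first step, Section 3 builds a new procedure from a covering theorem, and Section 4 proves its optimality. As a second step, Section 5 treats diagonal covariances. Section 6 discusses the limits of the results. The main proofs are in Section 7 and the covering arguments in Section 8. The lower bounds and side results are proved in the appendices.

## 2. Preliminaries

### 2.1. Notations

The eigenvalues of $\Gamma$ are $\lambda_1\ge\lambda_2\ge\dots$, with eigenfunctions $V_j$. The prescribed orthonormal basis is $(e_j)_{j\ge1}$. We write $\mathbf Y$ for the response vector and $\mathbf X:\mathcal H\to\mathbb R^n$ for the map $h\mapsto(\langle X_i,h\rangle)_{i\le n}$.

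The $k$-th largest eigenvalue of a positive semidefinite operator $K$ is $\mu_k(K)$, and $\preceq$ is the semidefinite order. The unit ball of $\mathbb R^n$ is $\mathbb B$, and $\Pi_S$ is the orthogonal projector on $S$. For orthogonal subspaces $S,R$ of $\mathbb R^n$ with dimensions $D,D'$, the Fisher $p$-value is
$$p(S,R)=\bar{\mathcal F}_{D,D'}\left(\frac{\|\Pi_S\mathbf Y\|^2/D}{\|\Pi_R\mathbf Y\|^2/D'}\right).$$
It is set to one unless $1\le D\le D'$. We write $p(S)=p(S,S^\perp)$, and $\mathcal K_n$ is the set of powers of two in $[1,n^{3/4}]$.

The error probabilities $\alpha,\beta>0$ are fixed, with $\alpha+\beta<1$. Unless stated otherwise, the positive constants $C,c$ and the meaning of "$n$ large" depend only on $\alpha$ and $\beta$. Throughout we assume:

**A.1** $\ \epsilon\sim\mathcal N(0,\sigma^2)$.

**A.2** $\ X$ is Gaussian and $\operatorname{tr}\Gamma\le1$.

### 2.2. Ellipsoids and adaptation

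Let $\mathcal A$ be the set of all non-increasing sequences with values in $[0,1]$. For $a\in\mathcal A$, define $\Delta_a$ by $\Delta_ae_j=a_je_j$, and put
$$\mathcal E_a=\{\sigma\Delta_au:\ \|u\|\le1\},\qquad \mu_k(a)=\mu_k(\Delta_a\Gamma\Delta_a).$$
If $e_j=V_j$, these are the ellipsoids of [11], with a bounded radius absorbed in $a$, and $\mu_k(a)=\lambda_ka_k^2$. For $b,v>0$, set
$$r_n(a;b,v)=\inf_{k\ge\log n}\left[b\,\mu_{k+1}(a)+v\,\frac{\sqrt k}{n}\right].$$
The restriction $k\ge\log n$ leaves aside nearly parametric alternatives, where additive logarithmic terms would hide the multiplicative price.

**Definition 2.1.** A test of level $\alpha$ is *$(b,v)$-adaptive* if its power is at least $1-\beta$ for all $\sigma>0$, all $a\in\mathcal A$ and all $\theta\in\mathcal E_a$ such that $\rho^2\ge r_n(a;b,v)$.

The benchmark is $b=v=1$, by the following version of known results [1, 11, 20].

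**Proposition 2.2 (Known regularity).** *Let $n$ be large, and suppose that $\mu_k(a)\ge\sqrt k/n$ for some $k\ge\log n$. The smallest value of $\rho^2$ above which some level-$\alpha$ test has power $1-\beta$ throughout $\mathcal E_a$ is of order $r_n(a;1,1)$, whether or not $\Gamma$ is known.*

Thus a $(C,v)$-adaptive test performs, up to constants, like a minimax test that knows $a$ and has $n/v$ observations. As in Spokoiny [22], we call $v$ the *price of adaptation*.

### 2.3. Combining two bases

Consider a test that rejects in either of two cases. In the first, a test $T_0$ of level $\alpha_0$ rejects, where $T_0$ is invariant under orthogonal transformations of $\mathcal H$, as the KL tests of [11] are. In the second, $p(\mathrm{Vect}(\mathbf Xe_1,\dots,\mathbf Xe_k))\le\alpha_k$ for some $k\ge1$. The levels are deterministic and satisfy $\sum_{k\ge0}\alpha_k\le\alpha$.

**Proposition 2.3.** *For $n$ large there exist $\Gamma$, $a\in\mathcal A$, $\sigma>0$ and $\theta\in\mathcal E_a$, with $r_n(a;1,1)\le2\sqrt{\log n}/n$ and $\rho^2\ge cn^{-2/3}$, at which every such test has power less than $1-\beta$.*

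An adaptive procedure must therefore use the basis and the design jointly.

## 3. A multiple testing procedure

### 3.1. A covering theorem

Let $\mathcal M$ be a set of $L\ge1$ elements, called *levels*. For each $m\in\mathcal M$, let
$$G_m(0)\preceq G_m(1)\preceq\dots\preceq G_m(N)$$
be positive semidefinite $n\times n$ matrices. To a *profile* $x\in\{0,\dots,N\}^{\mathcal M}$ we associate $K_x=\sum_mG_m(x_m)$. Given $k\ge1$, a profile is *admissible* if $\mu_{k+1}(K_x)\le1$. Put
$$\mathcal C_k=\bigcup_{x\text{ admissible}}K_x^{1/2}\,\mathbb B .$$
Each ellipsoid in this union lies within distance one of a $k$-dimensional space, but there may be $(N+1)^L$ ellipsoids. Far fewer spaces are needed.

**Theorem 3.1 (Covering).** *The following holds with a universal constant $C$.*

*(i) There are at most $e^{CL}$ subspaces of dimension at most $90k$ such that every point of $\mathcal C_k$ is within distance $32$ of one of them.*

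*(ii) For each integer $q\ge1$ there are families $\mathcal W$ and $\mathcal U$ of subspaces, of dimensions at most $2q^2k$ and $90k$ respectively, with*
$$|\mathcal W|\le16q^6,\qquad \log|\mathcal U|\le CL\log(2q)/q^2,$$
*such that every point of $\mathcal C_k$ is within distance $75\sqrt q$ of $W+U$ for some $W\in\mathcal W$ and $U\in\mathcal U$.*

**Remark 3.1.** The bounds do not involve $n$, $N$ or the norms of the matrices, and no commutation is assumed. Part (i) is the core of the result. Part (ii) allows us to trade bias against variance.

### 3.2. Definition

Take $L=\lceil\log_2n\rceil$ and $\mathcal M=\{0,\dots,L-1\}$. Let $N$ be the least integer with $\sum_{j>N}\|\mathbf Xe_j\|^2\le1$. For each $k\in\mathcal K_n$ and each power of two $t\in[1,n]$, apply Theorem 3.1(ii) to
$$G_m(i)=\frac{2^{-m}}{t}\sum_{j\le i}(\mathbf Xe_j)(\mathbf Xe_j)^{\top}.\tag{3.1}$$
The construction involves only eigenspaces and choices in finite sets, which we make by a fixed measurable rule. As $(k,t)$ varies, collect all the spaces $W$ in $\mathcal S_1$, and all the spaces $(W+U)\cap W^\perp$ in $\mathcal S_2$.

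**Definition 3.2.** The test $T_{\alpha,q}$ rejects $H_0$ if $p(S)\le\alpha/(2|\mathcal S_i|)$ for some $i\in\{1,2\}$ and some $S\in\mathcal S_i$.

Both collections have a size polynomial in $n$.

### 3.3. Size

**Proposition 3.3.** *Under A.1 alone, $T_{\alpha,q}$ has level $\alpha$ for every $n\ge2$ and every law of $X$.*

Indeed, the collections depend only on $\mathbf X$. Given $\mathbf X$, each $p$-value is uniform or equal to one under $H_0$, and the union bound applies.

## 4. Power and adaptation of $T_{\alpha,q}$

### 4.1. Power

**Theorem 4.1 (Upper bound).** *Let $n$ be large and $1\le q\le(\log n)^{1/4}$. For every basis and every $\Gamma$, the test $T_{\alpha,q}$ is*
$$\left(Cq,\ C\frac{\sqrt{\log n\,\log(2q)}}{q}\right)\text{-adaptive}.$$
*In particular, $T_{\alpha,1}$ has power at least $1-\beta$ for all $a\in\mathcal A$ and all $\theta\in\mathcal E_a$ satisfying*
$$\frac{\|\Gamma^{1/2}\theta\|^2}{\sigma^2}\ge C\inf_{k\ge\log n}\left[\mu_{k+1}(a)+\frac{\sqrt{k\log n}}{n}\right].$$

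**Remark 4.1.** No decay or spacing condition is placed on the eigenvalues. If $\mu_k(a)\le R^2k^{-s}$ for fixed $R,s>0$, the bound is $O\big(R^{2/(1+2s)}(\sqrt{\log n}/n)^{2s/(1+2s)}\big)$.

### 4.2. Minimax lower bound

The lower bounds hold for every process with polynomially decaying eigenvalues, including Brownian motion on $[0,1]$.

**B.1** $\ \operatorname{Ker}\Gamma=\{0\}$ and $c_1j^{-\gamma}\le\lambda_j\le c_2j^{-\gamma}$, for some $c_1,c_2>0$ and $\gamma>1$.

Fix $b_0\ge1$ and $\xi\in[0,1/4]$, and put $b_n=b_0(\log n)^\xi$. Under B.1, constants may also depend on $c_1,c_2,\gamma$. The threshold on $n$ may in addition depend on $b_0$ and $\xi$.

**Theorem 4.2 (Lower bound).** *Under B.1 there is an orthonormal basis such that, for all large $n$, no test is $(b_n,\ c\sqrt{\log n}/b_n)$-adaptive. This includes tests that know $\Gamma$.*

Taking $q=1$ and $\xi=0$ gives the main conclusion.

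**Corollary 4.3.** *In the worst case over bases, the price of adaptation has exact order $\sqrt{\log n}$.*

**Remark 4.2.** A larger bias factor lowers the price, but only in proportion. For $b=b_n$ with $b_0$ large enough, the smallest achievable product $bv$ lies between $c\sqrt{\log n}$ and $C\sqrt{\log n\log(2b)}$. In particular, if the loss is counted as one factor in front of the minimax rate, that is $b=v$, it lies between $c(\log n)^{1/4}$ and $C(\log n)^{1/4}\sqrt{\log\log n}$.

## 5. Diagonal covariance operators

We now separate the effect of a wrong ordering from that of non-commutation.

**B.2** Each $e_j$ is an eigenfunction of $\Gamma$. The eigenvalues are unknown and appear in any order.

This holds for a stationary periodic process and the Fourier basis. After sorting the coordinates by variance, one faces a detection problem with few active groups, of the kind studied by Ingster and Lepski [12] and by Kotekal and Gao [14]. We count small $p$-values, as in higher criticism [9].

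Let $L=\lceil\log(2n)/\log(2q)\rceil$. For $1\le\ell\le L$, *class $\ell$* consists of the indices $j$ with $(2q)^{\ell-1}<\|\mathbf Xe_j\|^2\le(2q)^\ell$. Empty classes are ignored, and $L'$ is the number of the others. For $d\in\mathcal K_n$, let $J_{\ell,d}$ contain the $d$ smallest indices of class $\ell$, or all of them if there are fewer. Let $J$ be the union of these sets.

Let $Z$ be the matrix with columns $\mathbf Xe_j/\|\mathbf Xe_j\|$, $j\in J$. We accept $H_0$ if $J$ is empty, if $|J|>\lfloor n/(2L)\rfloor$, or if $Z$ is not injective. Otherwise, let $o_j$ be the orthonormal columns of $Z(Z^\top Z)^{-1/2}$. Choose mutually orthogonal spaces $R_1,\dots,R_L$, orthogonal to all the $o_j$, each of dimension $\lfloor n/(2L)\rfloor$. Put
$$p_{\ell,d}=p\big(\mathrm{Vect}(o_j:j\in J_{\ell,d}),R_\ell\big),\qquad p_d=p\big(\mathrm{Vect}(o_j:j\in\textstyle\bigcup_\ell J_{\ell,d}),R_1\big).$$

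**Definition 5.1.** Define $z$ by $e^{-z}=\alpha/[|\mathcal K_n|(1+\lceil\log n\rceil)]$. The test $T'_{\alpha,q}$ rejects $H_0$ if, for some $d\in\mathcal K_n$, one of the following holds:

- $p_d\le e^{-z}$;
- for some integer $1\le i\le\lceil\log n\rceil$, the count $\#\{\ell:p_{\ell,d}\le e^{-i}\}$ exceeds the $(1-e^{-z})$-quantile of $\mathrm{Bin}(L',e^{-i})$.

Under $H_0$, for fixed $\mathbf X$ and $d$, the $p_{\ell,d}$ are independent and uniform. The test therefore has level $\alpha$.

**Theorem 5.2 (Upper bound).** *Under B.2, for $n$ large and $1\le q\le(\log n)^{1/4}$, the test $T'_{\alpha,q}$ is $\big(Cq,\ C[\log n\log\log n/\log(2q)]^{1/4}\big)$-adaptive.*

**Theorem 5.3 (Lower bound).** *Under B.1 there is a reordering $(e_j)$ of the KL basis such that, for all large $n$, no test is $\big(b_n,\ c[\log n\log\log n/\log(2b_n)]^{1/4}\big)$-adaptive.*

These bounds match. The price is $(\log n\log\log n)^{1/4}$, and the smallest common factor $b=v$ has order $(\log n)^{1/4}$.

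## 6. Discussion

The factor $\sqrt{\log\log n}$ of [11] relies on the fact that regularity and variance rank the same directions in the same order. Dropping the common order, and then the common directions, raises the price in two distinct steps. Theorem 3.1 is deterministic, so it can also be applied to any fixed design.

The lower bounds concern the whole collection $\mathcal A$ and a least favorable basis. They do not apply to a parametric scale such as $a_j=Rj^{-s}$ with $s$ in a compact subset of $(0,\infty)$, which can be discretized by a polylogarithmic number of sequences.

Two points remain open. For general bases and $b\to\infty$, our bounds differ by the factor $\sqrt{\log(2b)}$. Also, although $T_{\alpha,q}$ runs polynomially many Fisher tests, we do not know how to find their subspaces in polynomial time.

## 7. Main proofs

### 7.1. Preliminary facts

Write $f=\mathbf X\theta/\sigma$. The next two lemmas are standard (compare [2]) and are proved in Appendix B.

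**Lemma 7.1.** *Fix $\mathbf X$ and orthogonal spaces $S,R$ of dimensions $1\le D\le D'$. Let $1\le z\le D'/32$ and $\eta\in(0,1)$. Then $p(S,R)\le e^{-z}$ with probability at least $1-\eta$ whenever*
$$\|\Pi_Sf\|^2\ge C(\eta)\left[\sqrt{Dz}+z+\frac{D+z}{D'}\|\Pi_Rf\|^2\right].$$

**Lemma 7.2.** *For $n$ large and fixed $a,k,\theta$, with probability at least $1-\beta/4$,*
$$\|f\|^2\ge n\rho^2/2\qquad\text{and}\qquad\mu_{k+1}(\mathbf X\Delta_a^2\mathbf X^*)\le C_1\,(n\mu_{k+1}(a)+1).$$

Both upper bounds begin with the same choice of dimension. Let $1\le v\le\log n$, $1\le q\le(\log n)^{1/4}$ and $r=r_n(a;q,v)$. Since $\sum_j\mu_j(a)\le1$, we have $\mu_{k+1}(a)\le1/k$. The choice $k=\lceil n^{2/3}\rceil$ then gives $nr\le Cn^{1/3}\log n$. Rounding a minimizer up to a power of two, we obtain $k\ge\log n$ such that, for $n$ large,
$$nq\,\mu_{k+1}(a)+v\sqrt k\le2nr\le n^{3/8}.\tag{7.1}$$
In particular $k\in\mathcal K_n$ and $q\le\sqrt k\le2nr$. We assume that $\theta\in\mathcal E_a$ and $\rho^2\ge C_*r$, where $C_*$ is a large constant, and show that the power is at least $1-\beta$.

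### 7.2. Proof of Theorem 4.1

Take $v=\sqrt{\log n\log(2q)}/q$. Split $\theta=\theta^0+\theta^1+\theta^2$ along the basis. The part $\theta^0$ is carried by the indices with $a_j^2\le2^{-L}$, the part $\theta^1$ by the remaining indices $j>N$, and $\theta^2$ by the rest.

The vector $\theta^0$ is deterministic and $\|\theta^0\|^2\le\sigma^2/n$, so $\mathbb E\|\mathbf X\theta^0\|^2\le\sigma^2$. Also $\|\mathbf X\theta^1\|\le\sigma$, by the definition of $N$. We condition on a design for which Lemma 7.2 holds and $\|\mathbf X\theta^0\|\le C\sigma$. Such designs have probability at least $1-\beta/2$.

Let $t$ be the least power of two above $1\vee4C_1(n\mu_{k+1}(a)+1)$. By (7.1), $t\le n$. Consider the profile $x_m=\#\{j\le N:a_j^2>2^{-m-1}\}$. For the matrices (3.1),
$$tK_x=\sum_{j\le N}\kappa_j(\mathbf Xe_j)(\mathbf Xe_j)^\top,\qquad\kappa_j=\sum_{m=0}^{L-1}2^{-m}\mathbf 1\{2^{-m}<2a_j^2\}.$$
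We always have $\kappa_j\le4a_j^2$, so $x$ is admissible. If $a_j^2>2^{-L}$, then $\kappa_j\ge a_j^2$, so $\mathbf X\theta^2/\sigma\in\sqrt t\,K_x^{1/2}\mathbb B$. Theorem 3.1(ii) therefore provides $W$ and $U$ with
$$\operatorname{dist}^2(f,W+U)\le Cqt\le Cnr\le\|f\|^2/2,$$
provided $C_*$ is large. Hence $\|\Pi_Sf\|^2\ge\|f\|^2/4$ for $S=W$ or for $S=(W+U)\cap W^\perp$.

Let $D=\dim S$ and $z=1\vee\log(2|\mathcal S_i|/\alpha)$, where $\mathcal S_i$ is the corresponding collection. The function $q^4/\log(2q)$ is increasing and $q\le(\log n)^{1/4}$, so $q^2\log\log n\le Cv^2$. In the first case, $D\le2q^2k$ and $z\le C\log\log n$. In the second, $D\le90k$ and $z\le Cv^2$. Since $v^2\le\log n\le k$, both cases give
$$\sqrt{Dz}+z\le Cv\sqrt k\le Cnr,\qquad D+z\le Cn^{3/4}\log n .$$
As $\|\Pi_Sf\|^2\ge\|f\|^2/4\ge C_*nr/8$, Lemma 7.1 applies with $\eta=\beta/2$. ∎

### 7.3. Proof of Theorem 5.2

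Take $v=[\log n\log\log n/\log(2q)]^{1/4}$ and put $s_*=\sqrt{Lz}$. Then $z\asymp\log\log n$, $v\asymp\sqrt{s_*}$, and $c\log n/\log\log n\le L\le2\log n$.

**Step 1: the design.** Let $\nu_j=\langle e_j,\Gamma e_j\rangle$, so that the positive $\mu_i(a)$ are the positive numbers $a_j^2\nu_j$ in decreasing order. Put
$$t=\mu_{k+1}(a)\vee n^{-1},\qquad I=\{j:a_j^2\nu_j>8qt\}.$$
Let $f_0$ be the contribution to $f$ of the coordinates outside $I$. Then $\mathbb E\|f_0\|^2\le8qnt\le Cnr$. For $n$ large, the following hold together with probability at least $1-\beta/2$:

(a) $\|\mathbf Xe_j\|^2/(n\nu_j)\in[1/2,2]$ when $\nu_j\ge n^{-3}$, and $\|\mathbf Xe_j\|^2\le1$ otherwise;

(b) the least singular value of $Z$ is at least $1/2$;

(c) $\|f_0\|^2\le Cnr$.

Indeed, (a) fails with probability at most $2n^3e^{-cn}+3n^2\sum_{\nu_j<n^{-3}}\nu_j^2\le2n^3e^{-cn}+3/n$. Property (c) is Markov's inequality. For (b), condition on all the norms $\|\mathbf Xe_j\|$. Then $Z$ is distributed as a standard Gaussian matrix with normalized columns, and $|J|\le Ln^{3/4}=o(n)$. Except with probability $2e^{-u^2/2}$, the singular values of that Gaussian matrix lie within $\sqrt{|J|}+u$ of $\sqrt n$ [8], and so do its column norms. Take $u=\sqrt n/10$.

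Fix such a design. By (a), every $j\in I$ belongs to a class. If $i<j$ is in the same class, then $\nu_i\ge\nu_j/(8q)$, and so $a_i^2\nu_i>t$. At most $k$ indices have this last property. Hence the classes meeting $I$ can be given sizes $d_\ell\in\mathcal K_n$, $d_\ell\le k$, with
$$I\subset\bigcup_\ell J_{\ell,d_\ell},\qquad\sum_\ell d_\ell\le2k .$$

Write $f=Z\vartheta+f_0$, with $\vartheta$ supported on $I$. By (a), $\|\vartheta\|^2\ge n(\rho^2-8qt)/2$. By (b),
$$\sum_{j\in I}\vartheta_j\langle o_j,f\rangle\ge\vartheta^\top(Z^\top Z)^{1/2}\vartheta-\|\vartheta\|\|f_0\|\ge\|\vartheta\|\big(\|\vartheta\|/2-\|f_0\|\big).$$
Put $E_{\ell,d}=\sum_{j\in J_{\ell,d}}\langle o_j,f\rangle^2$. The Cauchy–Schwarz inequality and (c) give, for $C_*$ large,
$$\sum_\ell E_{\ell,d_\ell}\ge n\rho^2/16\ge c\,C_*\sqrt{ks_*}.\tag{7.2}$$

**Step 2: the denominators.** After division by $\sigma^2$, these are independent $\chi^2$ variables with $D'=\lfloor n/(2L)\rfloor$ degrees of freedom, and they are independent of the numerators. Their noncentralities satisfy $\sum_\ell\delta_\ell\le\|f_0\|^2\le Cn^{3/8}$.

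Represent each as the squared norm of a Gaussian vector whose mean has independent symmetric coordinates $\pm\sqrt{\delta_\ell/D'}$. The joint likelihood ratio with respect to centered vectors has second moment
$$\prod_\ell\cosh^{D'}(\delta_\ell/D')\le\exp\Big(\sum_\ell\delta_\ell^2/(2D')\Big)=1+o(1).$$
At a cost of $\beta/4$ in probability, we may thus take the denominators to be central. For each $d$ the $p_{\ell,d}$ are then independent, with $\mathbb P(p_{\ell,d}\le e^{-i})\ge e^{-i}$. By Lemma 7.1 this probability is at least $1-\beta/4\ge3/4$ when $E_{\ell,d}\ge Ci\sqrt d$.

**Step 3: the counts.** We claim that the test rejects with probability at least $1-\beta/4$ if, for some $d$ and some integer $1\le s\le s_*$,
$$\text{at least $s$ classes satisfy }E_{\ell,d}\ge C_2\sqrt d\,\log(es_*/s),\tag{7.3}$$
where $C_2$ is a large constant.

If $s\le z^2$, take $i=\lceil z+\log L\rceil\le C\log(es_*/s)$. The binomial quantile is zero, so one small $p$-value suffices.

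If $s>z^2$, take $i=\lceil2\log(8s_*/s)\rceil$, so that $Le^{-i}\le s^2/(64z)$. By Bernstein's inequality the quantile is at most
$$L'e^{-i}+\sqrt{2zLe^{-i}}+z\le L'e^{-i}+s/4 .$$
The count stochastically dominates the sum of independent $\mathrm{Bin}(L'-s,e^{-i})$ and $\mathrm{Bin}(s,3/4)$ variables. This sum has mean at least $L'e^{-i}+s/2$ and variance at most $s^2/(64z)+s=o(s^2)$. Chebyshev's inequality proves the claim.

**Step 4: conclusion.** Suppose that (7.3) never holds. For $d\in\mathcal K_n$ with $2k/s_*<d\le k$, at most $h=2k/d<s_*$ classes have $d_\ell=d$. Their contribution to (7.2) is at most
$$C_2\sqrt d\sum_{s\le h}\log(es_*/s)\le C_2\sqrt{2kh}\,\log(e^2s_*/h).$$
Summing over the powers of two $h<s_*$ gives at most $C\sqrt{ks_*}$.

For $C_*$ large, half of the sum in (7.2) therefore comes from classes with $d_\ell\le2k/s_*$. Let $d$ be the largest such size. The numerator of $p_d$ has noncentrality at least $cC_*\sqrt{ks_*}$ and $D\le2Lk/s_*$ degrees of freedom. Since $\sqrt{Dz}+z\le C\sqrt{ks_*}$, Lemma 7.1 shows that $p_d\le e^{-z}$ with probability at least $1-\beta/4$. ∎

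## 8. Arguments based on majority voting

We view the levels as voters and the profiles as candidates, with voter $m$ preferring larger values of $x_m$. For weights $(w_m)$, write $w(T)=\sum_{m\in T}w_m$.

### 8.1. Preliminary facts

The first lemma comes from social choice theory. For $q=1$ it is due to Charikar, Ramakrishnan and Wang [6] and to Bourneuf, Charbit and Thomassé [3]. The general form samples from the stable lotteries of [7], as in [5]. We include the short proof.

**Lemma 8.1.** *Let $\mathcal X$ be a nonempty set of profiles, let $T\subset\mathcal M$ carry positive weights, and let $q,B\ge1$ be integers. There is a list of $B$ tuples in $\mathcal X^q$ such that, for every $x\in\mathcal X$, some listed tuple $(y^1,\dots,y^q)$ satisfies*
$$w\{m\in T:x_m>\max_iy^i_m\}\le\Big(\frac1{q+1}+\frac2{\sqrt B}\Big)w(T).$$

*Proof.* If $x,y^1,\dots,y^q$ are i.i.d. from any law on $\mathcal X$, the left side has mean at most $w(T)/(q+1)$, by symmetry. By the minimax theorem for finite games, a single law on tuples gives this bound on the mean for every fixed $x$.

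Draw $B$ tuples from that law. Let $F_m$ and $\widehat F_m$ be the true and empirical distribution functions of $\max_iy^i_m$. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|\widehat F_m-F_m\|_\infty>u)\le2e^{-2Bu^2}$ [18] gives $\mathbb E\|\widehat F_m-F_m\|_\infty\le2/\sqrt B$. Some draw therefore satisfies $\sum_{m\in T}w_m\|\widehat F_m-F_m\|_\infty\le2w(T)/\sqrt B$. For this draw and every $x$, the average of the left side over the list obeys the stated bound. ∎

For an admissible $x$, define $A_x:(\mathbb R^n)^{\mathcal M}\to\mathbb R^n$ by $A_xu=\sum_mG_m(x_m)^{1/2}u_m$. Since $A_xA_x^*=K_x$, the ellipsoid $K_x^{1/2}\mathbb B$ is the image of the unit ball under $A_x$. By admissibility there is an orthogonal projector $P_x$, of rank at most $k$, with $\|(I-P_x)A_x^*\|\le1$.

Let $E_T$ be the projector on the blocks indexed by $T$, and put
$$K_{x,T}=\sum_{m\in T}G_m(x_m),\qquad\tau_x(T)=\operatorname{tr}(P_xE_TP_x).$$
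The *leverage* $\tau_x$ is additive in $T$, and $\tau_x(\mathcal M)\le k$. The second lemma says that levels of small leverage are controlled by the other levels, outside a small subspace.

**Lemma 8.2.** *For admissible $x$ and $T\subset\mathcal M$, there is a subspace $U_{x,T}$ of dimension at most $10\,\tau_x(T)$ such that every unit vector $g\perp U_{x,T}$ satisfies*
$$g^\top K_{x,T}\,g\le\tfrac14\,g^\top K_{x,\mathcal M\setminus T}\,g+\tfrac52 .$$

*Proof.* Let $F$ be spanned by the eigenvectors of $P_xE_TP_x$ with eigenvalue above $1/10$, and set $U_{x,T}=A_xF$. If $g\perp U_{x,T}$, then $h=A_x^*g$ is orthogonal to $F$. Consequently
$$g^\top K_{x,T}\,g=\|E_Th\|^2\le2\|E_TP_xh\|^2+2\le\tfrac15\|h\|^2+2=\tfrac15\,g^\top K_xg+2 .$$
Substitute $K_x=K_{x,T}+K_{x,\mathcal M\setminus T}$ and rearrange. ∎

### 8.2. Proof of Theorem 3.1(i)

We dominate an unknown profile on a third of the weight at a time. The weights record the number of levels, the leverage and the size of the coefficients, so that all three decrease geometrically.

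**Weights.** Let $f=A_xu\in\mathcal C_k$, with $x$ admissible and $\|u\|\le1$. Put
$$w_m=1+\big\lfloor L\|u_m\|^2+L\,\tau_x(\{m\})/k\big\rfloor .$$
Then $w(\mathcal M)\le3L$ and, for every $T$,
$$|T|\le w(T),\qquad\tau_x(T)\le k\,w(T)/L,\qquad\|E_Tu\|^2\le w(T)/L.\tag{8.1}$$
There are at most $\binom{3L}{L}\le8^L$ possible weight vectors. Fix one, and let $\mathcal X_0$ be the set of all admissible profiles satisfying the middle inequality in (8.1) for every $T$.

**A tree.** Its nodes are pairs $(T,\mathcal X)$, and its root is $(\mathcal M,\mathcal X_0)$. A node with $T=\emptyset$ is a leaf. At any other node, apply Lemma 8.1 with $q=1$ and $B=144$. For each listed $y\in\mathcal X$ and each $T'\subset T$ with $w(T')\le\frac23w(T)$, put
$$\mathcal X'=\{x'\in\mathcal X:\ x'_m\le y_m\text{ for all }m\in T\setminus T'\}.$$
If $\mathcal X'$ is nonempty, create the child $(T',\mathcal X')$ and label the edge by $y$. By Lemma 8.1, every element of $\mathcal X$ belongs to some child.

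At depth $r$ we have $w(T)\le3L(2/3)^r$, so the tree is finite. An inner node has at most $144\cdot2^{|T|}\le288^{w(T)}$ children. There are therefore at most $288^{9L}$ branches.

**One subspace for each branch.** Consider a branch with nodes $(T_r,\mathcal X_r)$ and edge labels $y^r\in\mathcal X_r$. Set $U=\sum_rU_{y^r,T_r}$. By Lemma 8.2 and the definition of $\mathcal X_0$,
$$\dim U\le10\sum_r3k(2/3)^r\le90k .$$
Let $g\perp U$ be a unit vector, and put $s_r=g^\top K_{y^r,T_r}\,g$. For $i<r$ we have $y^r\in\mathcal X_{i+1}$, so $y^r\le y^i$ on $T_i\setminus T_{i+1}$. It follows that
$$K_{y^r,\mathcal M\setminus T_r}\preceq\sum_{i<r}K_{y^i,T_i}.$$
Lemma 8.2 now gives $s_r\le\frac52+\frac14\sum_{i<r}s_i$. By induction, $s_r\le\frac52(5/4)^r$.

**Approximation.** Return to $f=A_xu$, and choose a branch all of whose sets $\mathcal X_r$ contain $x$. The sets $T_r\setminus T_{r+1}$ partition $\mathcal M$, and $x\le y^r$ on the $r$-th of them. For a unit vector $g\perp U$, the Cauchy–Schwarz inequality and (8.1) give
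$$|\langle f,g\rangle|\le\sum_r\|E_{T_r}u\|\sqrt{s_r}\le\sqrt{\frac{15}2}\sum_{r\ge0}\Big(\frac56\Big)^{r/2}\le32 .$$
Thus $\operatorname{dist}(f,U)\le32$. In all, we have used at most $8^L288^{9L}$ subspaces. ∎

### 8.3. Proof of Theorem 3.1(ii)

We may assume that some profile is admissible. Apply Lemma 8.1 twice to the set of admissible profiles, with $T=\mathcal M$ and unit weights. This gives a list of $4q^2$ tuples of length $q$ and a list of $4q^4$ tuples of length $q^2$.

For each choice of one tuple from each list, let $W$ be the span of the $k$ leading eigenvectors of the matrices $K_y$, where $y$ runs over the two tuples. These spaces form $\mathcal W$.

Let $f=\sum_mf_m\in\mathcal C_k$, where $f_m=G_m(x_m)^{1/2}u_m$, $x$ is admissible and $\|u\|\le1$. Choose the two tuples so that the sets $T_1,T_2$ of levels where $x$ exceeds their respective maxima satisfy $|T_1|\le2L/q$ and $|T_2|\le2L/q^2$. Let $Q=\Pi_{W^\perp}$. Every $y$ in the two tuples satisfies $QK_yQ\preceq I$, and therefore
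$$\Big\|Q\sum_{m\notin T_1}f_m\Big\|\le\sqrt q,\qquad\|Qf_m\|\le\|u_m\|\quad\text{for }m\notin T_2 .$$

We thin the set $T=T_1\setminus T_2$ by Maurey's sampling argument [19]. Let $\zeta_m$, $m\in T$, be independent Bernoulli variables of mean $1/q$. The three quantities
$$\Big\|Q\sum_{m\in T}(q\zeta_m-1)f_m\Big\|^2,\qquad\sum_{m\in T}q^2\zeta_m\|u_m\|^2,\qquad\sum_{m\in T}\zeta_m$$
have means at most $q$, $q$ and $2L/q^2$. By Markov's inequality, some realization keeps each of them within four times its bound. For this realization put
$$f'=\sum_{m\in T_1\cap T_2}f_m+\sum_{m\in T}q\zeta_mf_m .$$
Then $\|Q(f-f')\|\le3\sqrt q$. The vector $f'$ uses at most $h=\min(L,10L/q^2)$ levels, with coefficients of squared norm at most $5q$. The restriction of $x$ to these levels is still admissible.

Let $\mathcal U$ consist of $\{0\}$ and of the spaces given by part (i) for all nonempty sets of at most $h$ levels. Some $U\in\mathcal U$ satisfies
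$$\operatorname{dist}(f,W+U)\le3\sqrt q+32\sqrt{5q}\le75\sqrt q .$$
Finally, $|\mathcal U|\le(eL/h)^he^{Ch}$, which gives the stated bound. ∎

## References

[1] Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

[2] Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31.

[3] Bourneuf, R., Charbit, P. and Thomassé, S. (2025). A dense neighborhood lemma, with applications to domination and chromatic number. arXiv:2504.02992.

[4] Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* 107.

[5] Cai, Z., Gao, D. D., Ramakrishnan, P. and Wang, K. (2026). Distortion of metric voting with bounded randomness. arXiv:2602.08871.

[6] Charikar, M., Ramakrishnan, P. and Wang, K. (2025). Approximately dominating sets in elections. arXiv:2504.20372.

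[7] Cheng, Y., Jiang, Z., Munagala, K. and Wang, K. (2020). Group fairness in committee selection. *ACM Trans. Econ. Comput.* 8.

[8] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

[9] Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

[10] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

[11] Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* 41. arXiv:1206.1194.

[12] Ingster, Yu. I. and Lepski, O. (2003). Multichannel nonparametric signal detection. *Math. Methods Statist.* 12.

[13] Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40.

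[14] Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

[15] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

[16] Lei, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* 109.

[17] Marteau, C. and Mathé, P. (2013). General regularization schemes for signal detection in inverse problems. arXiv:1304.0943.

[18] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

[19] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

[20] Qu, S. and Wang, X. (2017). Optimal global test for functional regression. arXiv:1710.02269.

[21] Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* 43.

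[22] Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

[23] Verzelen, N. and Villers, F. (2010). Goodness-of-fit tests for high-dimensional Gaussian linear models. *Ann. Statist.* 38.

## Appendix A. Proofs of the minimax lower bounds

### A.1. Preliminary facts

We use the second moment method, with the variance of $Y$ held fixed as in Verzelen and Villers [23].

**Lemma A.1.** *Let $n\ge3$, and let $(\psi_j)$ be a finite family with $\langle\psi_j,\Gamma\psi_{j'}\rangle=\mathbf 1_{j=j'}$. Let $h$ be a random vector with $0<\|h\|^2\le n^{-2/3}$, and let $h'$ be an independent copy. With independent uniform signs $\zeta_j$, put $\theta=\sum_j\zeta_jh_j\psi_j$ and $\sigma^2=1-\|h\|^2$. The average power of any test exceeds its level by at most*
$$\tfrac12\big(e^{n^{-1/3}}\Lambda-1\big)^{1/2},\qquad\text{where}\quad\Lambda=\mathbb E\exp\Big(\frac{n^2}2\sum_jh_j^2h_j'^2\Big).$$

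*Proof.* By Mehler's formula, the likelihood ratio of one observation with respect to $(\theta,\sigma)=(0,1)$ is $\sum_{i\ge0}\|h\|^iH_i(Y)H_i(\langle X,\theta\rangle/\|h\|)$, where the $H_i$ are the orthonormal Hermite polynomials. Two such ratios have inner product $(1-s)^{-1}$ under the null, with $s=\langle\theta,\Gamma\theta'\rangle$.

Since $|s|\le n^{-2/3}\le1/2$, the mixture likelihood ratio of the sample has second moment
$$\mathbb E(1-s)^{-n}\le\mathbb E\,e^{ns+ns^2}\le e^{n^{-1/3}}\,\mathbb E\prod_j\cosh(nh_jh_j')\le e^{n^{-1/3}}\Lambda .$$
The Cauchy–Schwarz inequality then bounds the total variation distance. ∎

Under this prior, $\rho^2\ge\|h\|^2$ and $\sigma^2\ge1/2$. In particular, $\theta\in\mathcal E_a$ whenever $\theta=\Delta_au$ with $\|u\|^2\le1/2$.

Both bases below are built in stages $r\ge r_0$, with $r_0$ large. Put $D_r=2^{4^r}$ and $n_r=D_r^{4\gamma+6}$. Stage $r$ serves all sample sizes $n_r\le n<n_{r+1}=n_r^4$. Within a stage we write $D=D_r$ and $b=b_{n_{r+1}}$. Then $\log D\asymp\log n$ and $b_n\le b\le2b_n$, so it suffices to rule out $(b,v)$-adaptive tests.

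### A.2. Proof of Theorem 4.2

**A code.** Let $L=\log_2D$, $p=1/(64b)$ and $M=\lceil e^{p^2L/3}\rceil$. Note that $p^2L\to\infty$ as $r\to\infty$, and that $LM\le D/2$ for large $r$. For words $\omega_1,\dots,\omega_M\in\{0,1\}^L$, put
$$H(i',i)=\sum_{m\le m'}2^{m-m'}\omega_{i'}(m)\,\omega_i(m').$$
We claim that the words can be chosen so that
$$H(i,i)\ge1,\qquad H(i',i)\le8p\,H(i,i)\quad\text{for }i'\ne i.\tag{A.1}$$

Draw all letters independently from the Bernoulli law of mean $p$, and let $|\omega_i|$ be the number of ones. Then $H(i,i)\ge|\omega_i|$, and $\mathbb P(|\omega_i|<pL/2)\le e^{-pL/8}\le e^{-p^2L}$.

Given $\omega_i$, the variable $H(i',i)$ is a combination of the letters of $\omega_{i'}$. Its coefficients lie in $[0,2]$ and sum to at most $2|\omega_i|$. Hence $\mathbb E[e^{H(i',i)/2}\mid\omega_i]\le e^{2p|\omega_i|}$, and
$$\mathbb P\big(H(i',i)>8p|\omega_i|\ \big|\ \omega_i\big)\le e^{-2p|\omega_i|}.$$
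So (A.1) fails with probability at most $M^2e^{-p^2L}<1$.

**The basis.** Put $g_i(m)=D^{-\gamma-1}2^{m/2}\omega_i(m)$ and $\varepsilon=1/(4bn_{r+1})$. Let $G$ be the block diagonal matrix with one $L\times L$ block $g_ig_i^\top+\varepsilon I$ for each pair $(i,l)$, where $i\le M$ and $l\le D$. Its size is $N=LMD\le D^2/2$, and its eigenvalues lie in $[\varepsilon,3D^{-2\gamma-1}]$.

Stage $r$ uses $2N\le D^2$ eigenfunctions of $\Gamma$, so the earlier stages together have used at most $D$. Take the first $N$ unused eigenfunctions. Their eigenvalues are at least $c_1D^{-2\gamma}\ge\|G\|$. Pair each with a different unused eigenfunction whose eigenvalue is at most $\varepsilon$.

In the $j$-th plane so obtained, choose a unit vector $\phi_j$ with $\langle\phi_j,\Gamma\phi_j\rangle=\mu_j(G)$. An orthogonal transformation of $(\phi_j)$ gives orthonormal vectors $e_{m,i,l}$ on which the quadratic form of $\Gamma$ has matrix $G$. List them by increasing $m$, and follow them by the $N$ unit vectors that complete the planes.

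Every $V_j$ is eventually used, so the concatenated stages form an orthonormal basis. Each stage spans a $\Gamma$-invariant space.

**The ellipsoids.** Let $\tau^2=\sqrt{D\log M}/n$, which lies in $[1/n,D/n]$. Define $a^{(i)}$ to be one on the earlier stages and zero after the vectors $e_{m,i',l}$ of stage $r$. At the vector $e_{m,i',l}$, give it the squared value
$$\frac{2\tau^2D^{2\gamma+2}}{H(i,i)}\sum_{m'\ge m}2^{-m'}\omega_i(m').$$
This is non-increasing in $m$ and at most $2D^{2\gamma+3}/n\le1$, so $a^{(i)}\in\mathcal A$.

The block $(i',l)$ of $\Delta_{a^{(i)}}\Gamma\Delta_{a^{(i)}}$ is the sum of two positive semidefinite matrices. One has rank at most one and norm $2\tau^2H(i',i)/H(i,i)$, and the other has norm at most $\varepsilon$. The $D$ blocks with $i'=i$ thus have a top eigenvalue $\bar\mu_i\ge2\tau^2$. By (A.1), all the other eigenvalues from this stage are at most $16p\tau^2+\varepsilon\le\tau^2/(2b)$.

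The earlier stages contribute at most $D$ eigenvalues, so $\mu_{2D+1}(a^{(i)})\le\tau^2/(2b)$. Hence
$$r_n(a^{(i)};b,v)\le\tau^2\qquad\text{for}\quad v=\sqrt{(\log M)/8}\ge c\sqrt{\log n}/b_n .$$

**The prior.** Let $u_{i,l}$ be a top unit eigenvector of the block $(i,l)$ for the sequence $a^{(i)}$. Set $\psi_{i,l}=\Delta_{a^{(i)}}u_{i,l}/\sqrt{\bar\mu_i}$. These vectors lie in different blocks, so they are orthonormal for the form of $\Gamma$.

Draw $i$ uniformly. Put $h_{i,l}^2=\tau^2/D$ for $l\le D$, and set the other coordinates of $h$ to zero. Then $\|h\|^2=\tau^2\le n^{-2/3}$. The slope of Lemma A.1 equals $\Delta_{a^{(i)}}u$ with $\|u\|^2=\tau^2/\bar\mu_i\le1/2$. It therefore belongs to $\mathcal E_{a^{(i)}}$ and has $\rho^2\ge\tau^2$.

A $(b,v)$-adaptive test would thus have average power at least $1-\beta$. However,
$$\Lambda\le1+M^{-1}\exp\big(n^2\tau^4/(2D)\big)=1+M^{-1/2}\to1,$$
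so Lemma A.1 bounds this power by $\alpha+o(1)<1-\beta$. ∎

### A.3. Proof of Theorem 5.3

**The basis.** The first $D_{r_0}$ eigenfunctions stay in place, and stage $r$ reorders the $V_j$ with $D<j\le D^4$. Let $Q=\lceil2(4bc_2/c_1)^{1/\gamma}\rceil$ and $L=\lfloor\log D/\log Q\rfloor$, so that $L\ge c\log n/\log(2b_n)$. For $1\le\ell\le L$, put
$$I_\ell=\{Q^\ell D^2+1,\dots,(Q^\ell+1)D^2\},\qquad\underline\lambda_\ell=c_1(2Q^\ell D^2)^{-\gamma}.$$
The eigenvalues are at least $\underline\lambda_\ell$ on $I_\ell$, and at most $\underline\lambda_\ell/(4b)$ on $I_{\ell'}$ for $\ell'>\ell$. List $I_L,I_{L-1},\dots,I_1$ in this order, followed by the rest of the stage.

**The ellipsoids.** Let $J=\log_2D$ and $s=\lfloor\sqrt{L\log J}/2\rfloor$. Draw $d$ uniformly among the $J$ powers of two in $[D,D^2/2]$. Form $s$ disjoint bins, each containing $\lfloor L/s\rfloor$ values of $\ell$, and draw one value uniformly from each bin. For each drawn $\ell$, call the first $2d$ elements of $I_\ell$ an *active segment*. Put $\tau^2=s\sqrt d/n\le D^2/n\le n^{-2/3}$.

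Let $a$ equal one on the first $D$ positions. At a later position, find the first active segment that ends at or after it. If this segment lies in $I_\ell$, set $a^2=2\tau^2/\underline\lambda_\ell$. If there is no such segment, set $a=0$. These squared values are non-increasing and at most $CD^{3\gamma+2}/n\le1$, so $a\in\mathcal A$.

The product of $a^2$ with the eigenvalue is at least $2\tau^2$ on the active segments. It is at most $\tau^2/(2b)$ at all other positions beyond $D$. Taking $k=3sd\ge D+2sd$, we obtain
$$r_n(a;b,v)\le\tau^2\qquad\text{for}\quad v=\sqrt{s/12}\ge c\left(\frac{\log n\,\log\log n}{\log(2b_n)}\right)^{1/4}.$$

**The prior.** Apply Lemma A.1 with $\psi_j=V_j/\sqrt{\lambda_j}$. Take $h_j^2=1/(n\sqrt d)$ on the second half of each active segment, and zero elsewhere. Then $\|h\|^2=\tau^2$ and $\theta\in\mathcal E_a$.

Different values of $d$ give disjoint supports. For equal $d$, the exponent in $\Lambda$ is half the number of common active segments. Hence
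$$\Lambda\le1+J^{-1}(1+2s/L)^s\le1+J^{-1/2}\to1,$$
and no test is $(b,v)$-adaptive. ∎

## Appendix B. Proofs of technical details

*Proof of Lemma 7.1.* Let $A=\|\Pi_S\mathbf Y\|^2/\sigma^2$ and $B=\|\Pi_R\mathbf Y\|^2/\sigma^2$, with noncentralities $\delta$ and $\delta'$. By [15, Lemma 1], each of the events $\chi^2_D\ge D+2\sqrt{Du}+2u$ and $\chi^2_D\le D-2\sqrt{Du}$ has probability at most $e^{-u}$. Taking $u=2z$, the critical value of $D'A/B$ at level $e^{-z}$ is at most
$$\frac{D+2\sqrt{2Dz}+4z}{1-2\sqrt{2z/D'}}\le D+C(\sqrt{Dz}+z).$$
By Chebyshev's inequality, with probability at least $1-\eta$,
$$A\ge D+\delta/2-C(\eta)\sqrt D,\qquad B/D'\le1+2\delta'/D'+C(\eta)/\sqrt{D'}.$$
Comparing these bounds and using $D\le D'$ gives the result. ∎

*Proof of Lemma 7.2.* The first bound holds because $\|f\|^2$ has the law $\rho^2\chi^2_n$. For the second, let $P$ project on the $k$ leading eigenvectors of $\Delta_a\Gamma\Delta_a$. Then $\mu_{k+1}(\mathbf X\Delta_a^2\mathbf X^*)\le\|\mathbf X\Delta_a(I-P)\|^2$.

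A matrix with $n$ independent $\mathcal N(0,\Sigma)$ rows has expected norm at most $\sqrt{n\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}$ [10]. Here $\|\Sigma\|=\mu_{k+1}(a)$ and $\operatorname{tr}\Sigma\le1$. Apply Markov's inequality. ∎

*Proof of Proposition 2.2.* Let $k$ be the largest integer with $\mu_k(a)\ge\sqrt k/n$. Then $\log n\le k\le n^{2/3}$ and $\sqrt k/n\le r_n(a;1,1)\le3\sqrt k/n$.

For the upper bound, let $S$ be spanned by the $k$ leading eigenvectors of $\mathbf X\Delta_a^2\mathbf X^*$. On the event of Lemma 7.2 we have $\operatorname{dist}^2(f,S)\le C\sqrt k$. Lemma 7.1 then applies as soon as $n\rho^2/\sqrt k$ exceeds a large constant.

For the lower bound, let $u_j$ be the eigenvectors of $\Delta_a\Gamma\Delta_a$. Apply Lemma A.1 with $\psi_j=\Delta_au_j/\sqrt{\mu_j(a)}$ and $h_j^2=c/(n\sqrt k)$ for $j\le k$. Then $\theta\in\mathcal E_a$ for $c\le1/2$, $\rho^2\ge c\sqrt k/n$, and $\Lambda=e^{c^2/2}$. Take $c$ small. ∎

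*Proof of Proposition 2.3.* Let $d=\lfloor n^{2/3}\rfloor$. Set $\Gamma e_j=e_j/(2d)$ for $d<j\le2d$, and $\Gamma e_j=n^{-2}2^{-j}e_j$ otherwise. With $a_j=\mathbf 1_{j\le d+1}$ we have $\mu_2(a)\le n^{-2}$, which gives the bound on $r_n$.

Take $\tau^2=c\sqrt d/n$, $\theta=\sqrt{2d}\,\tau\,e_{d+1}$ and $\sigma^2=1-\tau^2$. Then $\theta\in\mathcal E_a$ for $c\le1/4$. We bound the three parts of the test separately.

- The test $T_0$ has the same power at all slopes of this norm in $\mathrm{Vect}(e_{d+1},\dots,e_{2d})$. Lemma A.1 therefore applies to it, with $\Lambda=e^{c^2/2}$.
- The $p$-values with $k\le d$ keep their null law, because $\mathbf Y$ is a standard Gaussian vector independent of the first $d$ columns.
- The $p$-values with $k>d$ are unchanged by rotations of the first $d+1$ standardized coordinates of $X$. Their joint power is thus constant over slopes in $\mathrm{Vect}(e_1,\dots,e_{d+1})$ with $\|\Gamma^{1/2}\theta\|=\tau$. Lemma A.1 applies again, with $\Lambda\le e^{c^2/2}$.

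The total power is at most $\alpha+(e^{n^{-1/3}+c^2/2}-1)^{1/2}$, which is less than $1-\beta$ for $c$ small and $n$ large. ∎
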